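# Teacher Memory: A Sharp Forgetting Threshold for Self-Distilled Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust finetuning methods often distill from a moving average of the student. The aim is to fit the new task completely while keeping what the pretrained model knew. We determine when this is possible for softmax and InfoNCE losses, with the student and teacher trained simultaneously.

Suppose the teacher's averaging window at time $t$ is $M_0+\mu t$ and the distillation weight is $\lambda$. For linear logits and separable data, there is a sharp transition at $\mu=c:=\log(1+1/\lambda)$. For $\mu\le c$, which includes every exponential moving average, the student converges in direction to the max-margin classifier, whatever the pretrained weights. For $\mu>c$, the loss still vanishes, at the exact rate $t^{-c/\mu}$, but the model's relative errors freeze at values that depend on the pretrained model. In smooth homogeneous networks, the same constant marks the end of the max-margin regime. For the Beta kernel of TRACER the criterion for retention is $\beta_1c<1$, and we give a task on which it separates 100% from 0% out-of-distribution accuracy.

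## 1 Introduction

Finetuning a pretrained model can destroy its out-of-distribution (OOD) robustness (Kumar et al., 2022; Wortsman et al., 2022). Distilling from the frozen pretrained model limits the damage, but it also prevents the student from fitting the new task completely. An exponential moving average (EMA) teacher (Tarvainen and Valpola, 2017) removes this bias, but it eventually catches up with the student.

Asadollahzadeh et al. (2026) proposed TRACER, whose teacher is a weighted moving average (WMA) of the whole trajectory. They argued that this teacher is both bias-free and persistent. Their analysis does not show that the two properties coexist. In their least-squares model, EMA and WMA have the same limit, which is also the limit of direct finetuning. Their persistence result concerns a finite horizon and assumes that the student moves monotonically along one line. The central question therefore remains: *can the choice of averaging kernel decide what a fully trained model remembers?*

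We show that it can. The effect comes from the exponential tail of the softmax, which the least-squares surrogate discards. Our contributions are:

**(i)** We prove a sharp threshold between forgetting and permanent retention for arbitrary separable data (Theorem 3.2).

**(ii)** We treat general kernels and quantify what is retained. In overparameterized classification, all pretrained log-odds between wrong labels on the training set can be kept to arbitrary accuracy while the loss tends to zero (Theorems 3.3 and 3.4).

**(iii)** We extend the max-margin phase, and its breakdown above the threshold, to smooth homogeneous networks (Theorem 3.5).

**(iv)** We derive the criterion for finite-horizon Beta kernels and prove an OOD separation (Section 4).

## 2 Related Work

Without distillation, gradient descent on separable data converges in direction to the max-margin classifier (Soudry et al., 2018). For homogeneous networks it approaches KKT points of margin maximization (Lyu and Li, 2020). We borrow the comparison with $\hat w\log t$ from the former and the extraction of KKT points along selected times from the latter. Schedules are known to change the implicit bias of other optimizers (Gronich and Vardi, 2026), and slowly vanishing penalties select limits in convex optimization (Attouch and Cominetti, 1996).

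Much of the theory of self-distillation concerns squared loss and separate rounds of training (Mobahi et al., 2020; Lecoiu et al., 2026). The closest analysis of a simultaneous teacher is by Klochkov (2025). It shows that EMA distillation approximates damped natural gradient descent when the loss weight is small and the effective time is bounded. Natural gradient flow itself need not maximize the margin (Kerekes et al., 2021). Balasubramanian and Kasiviswanathan (2026) study an EMA teacher with an external anchor in a Gaussian mixture. Yuan and Tao (2026) show that cross-entropy on free logits flattens the wrong-label distribution. To our knowledge, the long-run implicit bias of the coupled student–teacher flow, and its dependence on the kernel, have not been determined before.

## 3 Theoretical Analysis

### 3.1 Problem Setting and Preliminaries

**Finetuning task.** Let $q_1(\theta),\dots,q_m(\theta)$ be margins, each a correct logit minus an incorrect one. They are partitioned into groups $g$, one per softmax. Define
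$$L_g=\log\Big(1+\sum_{k\in g}e^{-q_k}\Big),\qquad L=\sum_gL_g,\qquad p_k=e^{-q_k-L_g}\quad(k\in g).$$
Thus $p_k$ is the probability of a wrong label. This covers logistic regression, multiclass cross-entropy and symmetric InfoNCE, whose groups are the rows and columns of the similarity matrix. We call $\pi=p/\|p\|_1$ the *error profile*. It records which mistakes the model finds most plausible.

**Linearized encoders.** Except in Section 3.4, we take $q_k(\theta)=b_k+x_k\cdot\theta$. This includes a linear image encoder with a frozen text encoder, as well as random-feature and tangent-kernel models. Let $X$ have rows $x_k$, let $\mathcal S=\operatorname{span}\{x_k\}$ be the task subspace, and let
$$\mathcal K=\{w\in\mathcal S:\ x_k\cdot w\ge1\text{ for all }k\}.$$
We assume separability, meaning $\mathcal K\ne\emptyset$. The max-margin classifier $\hat w$ is the point of $\mathcal K$ of least norm. Components of $\theta$ orthogonal to $\mathcal S$ never move, so the issue is what survives inside $\mathcal S$.

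**Definition 3.1 (Teacher Memory).** Fix $\lambda>0$ and a positive $C^1$ function $M(t)$, the *memory*. The student $\theta$ and teacher $\psi$ start at the pretrained weights $\theta_0$ and follow
$$\dot\theta=-\nabla_\theta F(\theta,\psi),\qquad \dot\psi=\frac{\theta-\psi}{M(t)},\qquad F=L(\theta)+\lambda\sum_g\mathrm{KL}_g(\psi\,\|\,\theta).$$
Here $\mathrm{KL}_g$ is the divergence between the two softmax distributions of group $g$. We write
$$M_0=M(0),\qquad s(t)=\int_0^t\frac{dt'}{M(t')},\qquad c=\log(1+1/\lambda).$$
On an infinite horizon we assume $s(t)\to\infty$.

A WMA with kernel $\kappa$ and mass $A_0$ on $\theta_0$ has $M(t)=(A_0+\int_0^t\kappa)/\kappa(t)$. An EMA has constant memory. The kernel $(t+t_0)^{\beta-1}$, with $A_0=t_0^\beta/\beta$, has memory $(t+t_0)/\beta$.

### 3.2 The Forgetting Threshold

**Theorem 3.2 (Sharp Forgetting Threshold).** *Let $M(t)=M_0+\mu t$ with $\mu\ge0$. The following hold for every separable dataset and all $\lambda$, $M_0$ and $\theta_0$.*

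1. ***Forgetting.*** *If $\mu\le c$, then $\theta(t)/\log t\to\hat w$. If $\mu<c$, then also*
$$\theta(t)-\psi(t)\to\mu\hat w,\qquad -t\,\nabla L(\theta(t))\to\frac{\hat w}{1+\lambda-\lambda e^{\mu}}.$$
2. ***Retention.*** *If $\mu>c$, then $t^{c/\mu}p(\theta(t))$ converges to a nonzero vector. If $\dim\mathcal S\ge2$, the limits of $\pi$ and of $\nabla L/\|\nabla L\|$ are nonconstant functions of $\theta_0$.*

**A persistent gap is not enough.** For $0<\mu<c$, the teacher stays a fixed distance behind the student forever. Even so, none of the limits in part 1 involves $\theta_0$.

**Intuition: where the constant comes from.** Late in training, the total force on margin $k$ is about $(1+\lambda)\int e^{-q_k(\theta)}-\lambda\int e^{-q_k(\psi)}$. Averaging the weights takes a geometric mean of these errors. By the weighted Pólya–Knopp inequality (Cochran and Lee, 1984), the second integral is at most $e^\mu$ times the first, up to an initial term. If $1+\lambda>\lambda e^\mu$, the accumulated forces are therefore essentially nonnegative and act as support-vector multipliers.

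Above the threshold, the teacher sets the pace. The smallest margins can then grow only like $cs$, which is slower than $\log t$. The student stays close to equilibrium with its teacher, and the dominant errors all shrink by a common factor.

### 3.3 General Kernels

**Theorem 3.3 (Short Memory Forgets).** *If $0\le\dot M\le\mu<c$, then for every $\theta_0$,*
$$L(\theta(t))=O(1/t),\qquad \theta(t)=\hat w\log t+O(\sqrt{\log t}).$$

**Theorem 3.4 (Long Memory Retains).** *Suppose $\dot M\ge\mu>c$.*

1. ***Bias-free convergence.*** *For every $\theta_0$, $e^{cs(t)}p(\theta(t))$ converges to some $p_\infty\ne0$. Every limit point of $\theta(t)/(cs(t))$ minimizes $p_\infty^\top Xw$ over $w\in\mathcal K$.*
2. ***The profile freezes.*** *There are $C,\eta>0$, depending only on the data, $\lambda$ and $\mu$, such that if $L_0:=L(\theta_0)\in[1/M_0,1]$, then*
$$\sup_t\|\pi(\psi(t))-\pi(\theta_0)\|_1\le C\big(L_0^{\eta/2}+(M_0L_0)^{-1/4}\big).$$
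3. ***The hardest examples stay hardest, for any $M_0$.*** *Let $v$ lie in the relative interior of a facet of $\mathcal K$, and let $S=\{k:x_k\cdot v=1\}$. If $\|\theta_0-Rv\|\le1$, then $\inf_t\sum_{k\in S}\pi_k(\theta(t))\to1$ as $R\to\infty$.*
4. ***Wrong-label odds are preserved, for any $\theta_0$.*** *Suppose the $x_k$ are linearly independent. There is $C$, depending only on the data, $\lambda$, $\mu$ and $\theta_0$, such that for $M_0\ge C$ and all $j,k$ in the same group,*
$$\sup_t\Big|\log\frac{p_j(\psi(t))}{p_k(\psi(t))}-\log\frac{p_j(\theta_0)}{p_k(\theta_0)}\Big|\le\frac{C}{\sqrt{M_0}}.$$
*The student's log-odds have the same limits as the teacher's.*

Part 4 applies to classification with linearly independent image features and affinely independent class embeddings. The pretrained model may misclassify every training example. In the same setting with $\mu<c$, Theorem 3.2 forces $\pi$ to converge to the normalized support-vector multipliers, however large $M_0$ is. Slowing down an EMA thus only postpones forgetting.

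### 3.4 Homogeneous Networks

Now let each $q_k$ be $C^2$ away from the origin and positively homogeneous of degree $N\ge1$. Training both linear encoders gives $N=2$. The teacher still averages weights, so its logits are no longer averages of past logits.

**Theorem 3.5 (The Threshold in Homogeneous Networks).** *Let $M(t)=M_0+\mu t$ with $\mu\ge0$.*

1. *Suppose $\mu<c$, $\min_kq_k(v)=1$, and $\theta_0=Rv$ with $R$ sufficiently large. Then*
$$\|\theta\|=O\big((\log t)^{1/N}\big),\qquad L(\theta)+L(\psi)=O\big(t^{-1}(\log t)^{2/N-2}\big).\tag{1}$$
*Every limit point of $\theta/(\log t)^{1/N}$ is a KKT point of $\min\{\|w\|^2:q_k(w)\ge1\ \forall k\}$.*
2. *If $\mu>c$, no trajectory satisfies (1), whatever its initialization.*

The rates in (1) are those of training without a teacher (Lyu and Li, 2020). As in that work, part 1 starts from weights that already fit the data.

## 4 Consequences for TRACER

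### 4.1 The Beta Kernel

For a horizon $T$, put $z=(t+t_0)/(T+t_0)$ with fixed $t_0>0$. Take $\kappa=z^{\beta_1-1}(1-z)^{\beta_2-1}$ with $\beta_1,\beta_2>0$, and give $\theta_0$ the kernel mass of $[-t_0,0]$. This is a continuous-time form of the TRACER teacher.

**Corollary 4.1 (Only the Early Exponent Matters).** *As $T\to\infty$:*

1. *If $\beta_1c>1$, then $\theta(T)=\hat w\log T+O(\sqrt{\log T})$.*
2. *If $\beta_1c<1$, then $L(\theta(T))=O(T^{-\beta_1c})$. For $\theta_0$ as in Theorem 3.4(3), with $R$ large and fixed, every $k\in S$ satisfies $x_k\cdot\theta(T)\le\min_jx_j\cdot\theta(T)+O(1)$.*

TRACER's nominal values $\beta_1=0.5$ and $\lambda=0.9$ give $\beta_1c\approx0.37$, which is on the retaining side.

### 4.2 A Synthetic Separation

Consider three binary examples whose coordinates represent shape, color and a new feature. Their signed features are
$$x_1=(2,10,0),\qquad x_2=(3,4,0),\qquad x_3=(0,0,1).$$
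The OOD test set reverses the color: $x_1'=(2,-10,0)$ and $x_2'=(3,-4,0)$. The pretrained model $\theta_0=(R,0,-1)$, with $R$ large, uses shape and misclassifies $x_3$. The third coordinate evolves independently, so we apply the results above to the two blocks separately.

With any EMA, or with $\beta_1c>1$, the limiting direction is $\hat w=(3/25,4/25,1)$. It misclassifies both test points.

With $\beta_1c<1$, Corollary 4.1 gives $x_1\cdot\theta(T)\to\infty$ and $(x_2-x_1)\cdot\theta(T)\ge-O(1)$. Since
$$11x_1'=x_1+20(x_2-x_1),\qquad 11x_2'=7x_1+19(x_2-x_1),$$
both test margins tend to $+\infty$. The training loss vanishes in all these cases, but the limiting OOD accuracy jumps from 0% to 100% across the threshold.

## 5 Conclusion

A moving-average teacher can drive the training loss to zero and still preserve pretrained information inside the task subspace. What decides this is whether its memory grows with slope above $\log(1+1/\lambda)$. This confirms the intuition behind trajectory averaging and gives an explicit rule linking the kernel to the distillation weight.

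**Limitations and Scope.** We analyze full-batch gradient flow with unnormalized embeddings and the KL term of TRACER, without its other distillation terms. Retention is proved for affine logits. For nonlinear networks above the threshold, we prove only that the max-margin rates fail. Retention also preserves a pretrained model's flaws, so it need not improve OOD accuracy on every task.

## Appendix A: Additional Theoretical Details

### A.1 Notation and Basic Estimates

Put $\omega=1/M$, $\delta=\theta-\psi$, and
$$d_k=q_k(\theta)-q_k(\psi),\quad \xi_k=c-d_k,\quad \varphi_k=e^{\xi_k}-1-\xi_k\ge0,\quad o_k=e^{-q_k(\psi)},\quad P=\sum_ko_k.$$
A subscript $s$ denotes $d/ds=M\,d/dt$, so $\psi_s=\delta$. Let $\zeta_g=L_g(\psi)-L_g(\theta)$. Direct computation gives
$$F=(1+\lambda)L(\theta)-\lambda L(\psi)+\lambda\sum_kp_k(\psi)d_k$$
and
$$\dot\theta=\sum_kf_k\nabla q_k(\theta),\qquad f_k=(1+\lambda)p_k(\theta)-\lambda p_k(\psi)=\lambda p_k(\psi)\big(e^{\xi_k+\zeta_g}-1\big).\tag{2}$$

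Except in Section A.5, the margins are affine. The forces $f_k$ are bounded, so solutions exist globally. We have $\dot o_k=-\omega d_ko_k$ and
$$\dot F=-\|\dot\theta\|^2-\lambda\omega Q,\qquad Q=\sum_g\Big[\sum_{k\in g}p_k(\psi)d_k^2-\Big(\sum_{k\in g}p_k(\psi)d_k\Big)^2\Big].\tag{3}$$
By Cauchy–Schwarz, $e^{-2L(\psi)}\sum o_kd_k^2\le Q\le\sum o_kd_k^2$. Hence $L(\theta)\le F\le L(\theta_0)$. Since $\psi$ is an average of past students, convexity also gives $L(\psi)\le L(\theta_0)$.

Unless stated otherwise, constants $C,\epsilon>0$ depend only on the data, $\lambda$, $\mu$, an upper bound on $L(\theta_0)$ and a lower bound on $M_0$.

The first lemma is a continuous analogue of the boundedness of successive projections onto hyperplanes (Aharoni et al., 1984).

**Lemma A.1 (Bounded Gap).** *For every memory function, $\|\delta(t)\|\le C$.*

*Proof.* By (2), $f_kd_k\le0$ whenever $|d_k|\ge B:=c+L(\theta_0)$. Let $V$ range over the subspaces spanned by subsets of the $x_k$, including $\{0\}$. Let $\Pi_V$ project onto $V^\perp$. Put $a=\max\|x_k\|$, and let $b$ be the least nonzero value of $\|\Pi_Vx_k\|$. Define $R_0=0$ and $b\sqrt{R_{j+1}-R_j}=a\sqrt{R_j}+B$, and set
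$$U(\delta)=\max_V\big(\|\Pi_V\delta\|^2+R_{\dim V}\big).$$

Let $V$ attain the maximum, with dimension $j$. Comparison with $\{0\}$ gives $\|\delta-\Pi_V\delta\|^2\le R_j$. For $x_k\notin V$, comparison with $V+\mathbb Rx_k$ gives
$$|x_k\cdot\Pi_V\delta|\ge b\sqrt{R_{j+1}-R_j}=a\sqrt{R_j}+B.$$
Thus $d_k$ has the sign of $x_k\cdot\Pi_V\delta$, and $|d_k|\ge B$. For $x_k\in V$ we have $x_k\cdot\Pi_V\delta=0$. Consequently
$$\tfrac12\tfrac d{dt}\|\Pi_V\delta\|^2=\sum_kf_k\,x_k\cdot\Pi_V\delta-\omega\|\Pi_V\delta\|^2\le0.$$
This holds for every maximizing $V$, so $U(\delta(t))$ is nonincreasing. Therefore $\|\delta\|^2\le U(\delta)\le U(0)$. ∎

It follows that $F\asymp L(\theta)\asymp P$ and $|f_k|\le Co_k$. Moreover,
$$f_k=\lambda o_k(\varphi_k+c-d_k)+O(Po_k),\quad F=\lambda\sum o_k(\varphi_k+c)+O(P^2),\quad Q=(1+O(P))\sum o_kd_k^2.\tag{4}$$
Note that $\varphi_k+c-d_k=e^{\xi_k}-1$.

**Lemma A.2 (Vanishing Loss).** *If $M$ is nondecreasing, then $P\le C/(1+s)$.*

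*Proof.* We have $p(\theta)=f-\lambda(p(\theta)-p(\psi))$ and $X\hat w\ge\mathbf 1$. Therefore
$$\epsilon F\le\hat w\cdot X^\top p(\theta)\le C\Big(\|\dot\theta\|+\sum o_k|d_k|\Big)\le C\big(\|\dot\theta\|+\sqrt Q\big).$$
By (3), $F_s=-M\|\dot\theta\|^2-\lambda Q\le-\epsilon F^2$. Integrating proves the claim. ∎

**Lemma A.3 (Energy Identity).** *Let $\gamma(t)>0$ be bounded and $C^1$, and suppose $|d_k|=O(\gamma)$. For constants $a_k$, put $\nu=\gamma\omega$ and $\Phi=F+\lambda\gamma\sum(a_k-2)o_k$. Then*
$$\dot\Phi+\nu\Phi=-\|\dot\theta\|^2+\nu\sum a_kf_k-\lambda\omega\sum o_k\big[(d_k-\gamma)^2+\gamma(a_k-1)(\varphi_k+c-\gamma)\big]+O(\nu P^2+|\dot\gamma|P).$$

*Proof.* Insert (3) and (4) into $\dot\Phi+\nu\Phi+\|\dot\theta\|^2-\nu\sum a_kf_k$. Up to the stated error, the coefficient of $\lambda\omega o_k$ is
$$-d_k^2-\gamma(a_k-2)d_k+\gamma(\varphi_k+c)+\gamma^2(a_k-2)-\gamma a_k(\varphi_k+c-d_k).$$
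This equals the negative of the bracket. ∎

### A.2 Short Memory: Proof of Theorem 3.3

Here constants may also depend on $\theta_0$ and an upper bound on $M_0$. Define $h_k=f_k-\lambda\frac d{dt}(Mo_k)$. By (4),
$$h_k=\lambda o_k\big(\varphi_k+c-\dot M+O(P)\big).\tag{5}$$
By Lemma A.2, $\epsilon o_k\le h_k\le Co_k$ for all $t\ge C$.

**Loss.** Let $V=tF+K\lambda M\sum(x_k\cdot\hat w)o_k$. For a large constant $K$,
$$\dot V\le F-t\|\dot\theta\|^2+K\hat w\cdot\dot\theta-K\sum h_k\le-F+C/t.$$
Since $M\le Ct$, we have $tF\le V\le CtF$. Hence $t\dot V\le-\epsilon V+C$. So $V$ is bounded and $P\le C/t$.

**Direction.** Let $u=\theta-\lambda MX^\top o-\hat w\log t$. The middle term is bounded, and $\dot u=X^\top h-\hat w/t$. By Lemma A.1,
$$x_k\cdot u=\log\frac1{to_k}-(x_k\cdot\hat w-1)\log t+O(1).$$
Since $to_k\le C$ and $y\log(1/y)$ is bounded above, $\sum h_k\,x_k\cdot u\le C/t$.

The optimality conditions for $\hat w$ give $\hat w=\sum\alpha_kx_k$, with $\alpha_k\ge0$ supported where $x_k\cdot\hat w=1$. The displayed formula then gives $\hat w\cdot u\ge-C$. Thus $\frac d{dt}\|u\|^2\le C/t$, which proves the theorem. ∎

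### A.3 Long Memory: Proof of Theorem 3.4

Fix any time $t_1$. Let $s_1,P_1,\omega_1$ denote values at that time, and put $\Gamma=e^{c(s-s_1)}$. Integrals run over $[s_1,\infty)$ unless stated otherwise. Since $(\log M)_s=\dot M\ge\mu$,
$$\Gamma\omega\le\omega_1e^{-(\mu-c)(s-s_1)}.\tag{6}$$

**Step 1: Weighted energy.** Apply Lemma A.3 with $\gamma=c$ and $a_k=2x_k\cdot\hat w$. Then $\Phi\asymp P$, the bracket is nonnegative, and
$$\Phi_s+c\Phi\le-\tfrac12M\|\dot\theta\|^2+C\omega+C\Phi^2.$$
By Lemma A.2, the last term is at most $c\Phi/2$ once $s\ge C$. Hence $\int_0^\infty\Phi\,ds\le C$. Grönwall's inequality applied to $\Gamma\Phi$, together with (6), gives
$$\sup_{s\ge s_1}\Gamma P+\int\Gamma M\|\dot\theta\|^2ds\le C(P_1+\omega_1).\tag{7}$$
Also $\Gamma\Phi$ converges, because it is nonnegative and its derivative is bounded above by an integrable function.

**Step 2: The dominant margins move together.** We claim that for some $\eta\in(0,1]$,
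$$\sum o_k\xi_k^2\le C\big(\|\dot\theta\|+P^{1+\eta}\big).\tag{8}$$
Call an index set $I$ *tight* if some $w_I\in\mathcal K$ has $x_k\cdot w_I=1$ for all $k\in I$. Fix one $w_I$ for each tight set. If $I$ is not tight, the linear program $\min_{w\in\mathcal K}\sum_{k\in I}(x_k\cdot w-1)$ has a positive value. There are finitely many sets, so we can choose $\eta$ such that $\{k:x_k\cdot w\le1+\eta\}$ is tight for every $w\in\mathcal K$.

Let $y=\min_kx_k\cdot\psi$, so that $P\asymp e^{-y}$. If $y>0$, the set $I=\{k:x_k\cdot\psi\le(1+\eta)y\}$ is tight. Outside it, $o_k\le CP^{1+\eta}$. So $w=w_I$ satisfies
$$\sum o_k(x_k\cdot w-1)\le CP^{1+\eta}.$$
If $y\le0$, then $P\ge\epsilon$, and $w=\hat w$ satisfies the same bound. In both cases (4) gives
$$\dot\theta\cdot(cw-\delta)=\sum f_k\big(\xi_k+c(x_k\cdot w-1)\big)\ge\lambda\sum o_k\xi_k(e^{\xi_k}-1)-CP^{1+\eta}.$$
Since $w$, $\delta$ and $\xi$ are bounded, (8) follows.

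**Step 3: Freezing.** We have $(\Gamma o_k)_s=\Gamma o_k\xi_k$. By Cauchy–Schwarz and (8),
$$\|(\Gamma o)_s\|_1\le C\,\Gamma P^{1+\eta/2}+C(\Gamma P)^{1/2}\big(\Gamma M\|\dot\theta\|^2\big)^{1/4}(\Gamma\omega)^{1/4}.$$
If $\omega_1\le P_1$, then (6), (7) and Hölder's inequality yield
$$\int\|(\Gamma o)_s\|_1\,ds\le CP_1\big(P_1^{\eta/2}+(\omega_1/P_1)^{1/4}\big).\tag{9}$$

**Step 4: The product $MP$ is unbounded.** Suppose instead that it is bounded, and let the constants in this step depend on the trajectory. Then $\ell:=\log(1/P)\ge\mu s-C$. We also have $x_k\cdot\psi\ge\ell-C$ and $\|\psi_s\|\le C$. Thus $\ell\asymp\|\psi\|\asymp s$ for large $s$.

Put $w=\psi/\ell$. Since $\ell_s=\sum o_kd_k/P$ is bounded, $w_s=O(1/s)$. Next,
$$\theta_s\cdot(\delta-cw)=-M\sum f_k\xi_k-\frac{cM}\ell\sum f_k\Big(\log\frac P{o_k}-b_k\Big)\le CMP^2+\frac{CMP}\ell\le\frac Cs.$$
Since $\delta_s=\theta_s-\delta$, the bounded function $Z=\frac12\|\delta-cw\|^2$ satisfies
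$$Z_s\le-\delta\cdot(\delta-cw)+C/s\le-c\,w\cdot\delta+c^2\|w\|^2+C/s.$$
Multiplying by $G=\ell/(c\|\psi\|^2)$ gives
$$(\log\|\psi\|)_s\le c/\ell-GZ_s+C/s^2.$$
Here $G=O(1/s)$ and $G_s=O(1/s^2)$, so integration by parts bounds the integral of $GZ_s$. Hence $\log\|\psi\|\le(c/\mu)\log s+C$. Since $c<\mu$, this contradicts $\|\psi\|\asymp s$.

**Part 1.** By Step 4 and Lemma A.2, we can choose $t_1$ with $\omega_1\le P_1$ such that the right side of (9) is at most $P_1/2$. Then $\Gamma o$ converges to a nonzero vector.

Since $\Gamma\Phi$ also converges, (4) shows that $\Gamma\sum o_k\varphi_k$ converges. This quantity is at most $C\|(\Gamma o)_s\|_1$, which is integrable, so its limit is zero. Thus $\Gamma o_k\xi_k\to0$, and $\Gamma p(\theta)\to e^{-c}\lim\Gamma o$.

Every limit point $w$ of $\theta/(cs)$ therefore lies in $\mathcal K$ and has $x_k\cdot w=1$ on the support of $p_\infty$. It attains the lower bound $\|p_\infty\|_1$ of the linear program.

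**Part 2.** Use (9) with $t_1=0$. We have $L_0\le P_1\le CL_0$ and $\pi(\psi)=o/P+O(P_1)$. Normalizing gives the claim.

**Part 3.** The vectors $x_k$ with $k\in S$ define the same facet, so they all equal one vector $x$. Fix $K>1$. For large $R$ we have $M_0P(0)<K$. By Step 4, there is a first time $t_1$ at which $MP=K$.

Consider the initial part of $[0,t_1]$ on which $\|\psi-\theta_0\|\le\sqrt R$. There, both $P$ and $\sum_{k\notin S}o_k/P$ tend to zero uniformly as $R\to\infty$. With $d=x\cdot\delta$,
$$d_s=\lambda MP\big[\|x\|^2(e^{c-d}-1)+o(1)\big]-d.$$
For large $R$ this is negative at $d=c$, so $d\le c$. Therefore
$$(\log MP)_s=\dot M-\sum o_kd_k/P\ge(\mu-c)/2.$$
On this interval, then, $\int MP\,ds\le2K/(\mu-c)$. Since $\|\theta_s\|\le CMP$, we get $\|\psi-\theta_0\|\le CK<\sqrt R$. So the interval is all of $[0,t_1]$.

After $t_1$, (9) bounds the teacher's share outside $S$ by $o(1)+CK^{-1/4}$. By Lemma A.1, the student's share is at most a constant multiple of the teacher's. Let $R\to\infty$ and then $K\to\infty$. The argument is uniform over admissible schedules with $M_0$ in a compact subset of $(0,\infty)$.

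**Part 4.** Take $t_1=0$ and $M_0\ge1$. Linear independence gives $\|f\|\le C\|\dot\theta\|$. By (2),
$$|\xi_k+\zeta_g|\le C\|\dot\theta\|/o_k,\qquad|\zeta_g|\le CP.$$
By (6) and (7), $\int P\,ds\le C$ and $\int\Gamma\|\dot\theta\|\,ds\le CM_0^{-1/2}$. The inequality $(\Gamma o_k)_s\ge-CP\,\Gamma o_k-C\Gamma\|\dot\theta\|$ therefore gives
$$\Gamma o_k\ge e^{-C}o_k(0)-CM_0^{-1/2}.$$
For large $M_0$, this is bounded below by a positive constant depending on $\theta_0$. For $j,k$ in one group,
$$\Big|\Big(\log\frac{o_j}{o_k}\Big)_s\Big|=|\xi_j-\xi_k|\le C\Gamma\|\dot\theta\|.$$
Integrating proves the bound. Finally, $\Gamma o_k\xi_k\to0$ now implies $d_k\to c$ for every $k$, so the student has the same limiting log-odds. ∎

### A.4 The Threshold: Proof of Theorem 3.2

**Retention.** Since $e^{cs}=(1+\mu t/M_0)^{c/\mu}$, convergence follows from Theorem 3.4(1). The polyhedron $\mathcal K$ is full-dimensional in $\mathcal S$ and contains no line, so its facet normals span $\mathcal S$. By Theorem 3.4(3), the limiting direction of $-\nabla L=X^\top p$ can be made arbitrarily close to any of them. For $\dim\mathcal S\ge2$ it is therefore nonconstant, and so is the limiting profile.

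**Forgetting.** Let $r=t+M_0/\mu$ if $\mu>0$, and $r=t+1$ if $\mu=0$. Primes denote derivatives in $\tau=\log r$. Put $\gamma=M/r$, which equals $\mu$ or $M_0/r$ respectively. Then $\nu=1/r$ in Lemma A.3. Constants may now depend on the trajectory.

If $\mu<c$, Theorem 3.3 gives $rP=O(1)$, and hence $\theta'=O(1)$. Also $\|\delta\|=O(\gamma)$. For $\mu>0$ this is Lemma A.1. For $\mu=0$ it follows from $\dot\delta=O(1/r)-\delta/M_0$.

If $\mu=c$, Lemma A.3 with $a_k=2x_k\cdot\hat w$ gives $(r\Phi)'\le C+C\Phi\cdot r\Phi$. Since $\Phi\to0$, we first get $r\Phi\le r^{o(1)}$. Then $\int\Phi\,d\tau<\infty$, and the same inequality gives $rP=O(\tau)$.

In both cases, now take $a_k=x_k\cdot\hat w$ and $u=\theta-\hat w\tau$. Eventually $\gamma\le c$, so the bracket in Lemma A.3 is nonnegative. Using $-\|\theta'\|^2+\hat w\cdot\theta'=-\|u'\|^2-\hat w\cdot u'$, we obtain
$$(r\Phi+\hat w\cdot u)'\le-\|u'\|^2+C(rP^2+P).$$
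The last term is integrable in $\tau$. By (4), $\Phi\ge-CP^2$. With the multipliers of Section A.2,
$$\hat w\cdot u=\sum\alpha_k(x_k\cdot\theta-\tau)\ge-C\log(2+rP).$$
Hence $\int^\tau\|u'\|^2\le C\log(2+rP)$. Cauchy–Schwarz gives $u=O(\sqrt{\tau\log\tau})$, and so $\theta/\log t\to\hat w$.

Finally, let $\mu<c$, so that $\int^\infty\|u'\|^2<\infty$. The vectors $rp(\theta)$ and $rp(\psi)$ are bounded. Their derivatives are also bounded, because $\theta'$ and $\psi'=\delta/\gamma$ are. Thus $\theta'$ is Lipschitz, and square integrability forces $\theta'\to\hat w$. The equation $\delta'=\theta'-\delta/\gamma$ then gives $\delta\to\mu\hat w$.

If $x_k\cdot\hat w>1$, then $rp_k(\theta)$ and $rf_k$ tend to zero. If $x_k\cdot\hat w=1$, then $d_k\to\mu$ and
$$rf_k=rp_k(\theta)\big(1+\lambda-\lambda e^\mu+o(1)\big).$$
Substituting into $rX^\top f\to\hat w$ gives the limit of the gradient. ∎

### A.5 Homogeneous Networks: Proof of Theorem 3.5

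Put $r=t+t_*$, $\tau=\log r$, and
$$\gamma=M/r,\qquad\sigma=\tau^{1/N-1},\qquad w=\theta/\tau^{1/N}.$$
Then $\gamma'=\mu-\gamma$ and $\theta'=\sigma(\tau w'+w/N)$.

For part 1, choose $t_*$ so that $rF=\sigma^2$ at $t=0$. Then $\log t_*\sim R^N$ and $w(0)\to v$ as $R\to\infty$. Consider the maximal interval on which
$$\|w\|\le2\|v\|,\qquad rF\le A\sigma^2,\qquad\|\delta\|\le A'\gamma\sigma.\tag{10}$$
The constants $A$ and $A'$ are chosen below. Implied constants may depend on them. In Steps 1–3, $o(1)$ is uniform in time as $R\to\infty$.

**Step 1: The nonlinear errors.** Since $L(\theta)\le F$, we have $q_k(w)\ge1-O(1/\tau)$. So $w$ stays in a compact annulus. Homogeneity and Taylor's theorem give
$$d_k=O(\gamma),\qquad\nabla q_k(\psi)\cdot\delta=d_k+O(\gamma^2/\tau),\qquad rP=O(\sigma^2).$$
Thus (4) still holds, and $\dot o_k=-\omega o_k(d_k+O(\gamma^2/\tau))$. Equation (3) and Lemma A.3 hold with an extra error $O(P/(r\tau))$. Equation (5) holds with an extra error $O(o_k/\tau)$.

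Euler's identity gives $\theta\cdot\theta'=N\sum rf_kq_k(\theta)$. Since $q_k(\theta)=\tau-\log(ro_k)+d_k$ and $|f_k|\le Co_k$,
$$r\sum f_k=\frac{\theta\cdot\theta'}{N\tau}+O\Big(\frac{\sigma^2\log\tau}\tau\Big).\tag{11}$$

**Step 2: Loss and gap.** Put $K=2c/(c-\mu)$ and $V=rF+K\lambda MP$. This choice ensures $K(\varphi_k+c-\mu)\ge2(\varphi_k+c)$. By (3)–(5) and (11),
$$V'\le-rF-\|\theta'\|^2+2K\|v\|\sigma\|\theta'\|+o(\sigma^2)\le-rF+(K^2\|v\|^2+o(1))\sigma^2.$$
For large $R$ we have $\gamma\le c$, so $rF\le V\le(1+K)rF+o(\sigma^2)$. Initially $V/\sigma^2=1+o(1)$, and throughout $\sigma'/\sigma=o(1)$. It follows that
$$V/\sigma^2\le A_*:=2+(1+K)(K^2\|v\|^2+1).$$
Take $A=2A_*$. The second bound in (10) is then strict.

Next, $|f_k|\le Co_k(\varphi_k+c)$ with $C$ depending only on $\lambda$. Hence $\|\theta'\|\le C_0A\sigma$, with $C_0$ independent of $A$ and $A'$. Take $A'=4C_0A$. Whenever $\|\delta\|=A'\gamma\sigma/2$, the equation $\delta'=\theta'-\delta/\gamma$ gives $\|\delta\|'\le-C_0A\sigma$. On the other hand, $\gamma'\ge-M_0/t_*$ gives $(\gamma\sigma)'\ge-o(\sigma)$. So $\|\delta\|$ never crosses this level, and the third bound is strict.

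**Step 3: Norm.** Put $Y_k=ro_k/\sigma^2$ and $D=\sum Y_k(d_k-\gamma)^2$. Apply Lemma A.3 with $a_k=1$, insert (11), and multiply by $r^2/(\tau\sigma^2)$. This gives
$$\Big(\frac{r\Phi}{\tau\sigma^2}+\frac{\|w\|^2}{2N}\Big)'+\tau\|w'\|^2+\frac{\lambda D}{\gamma\tau}=O\Big(\frac{\log\tau}{\tau^2}+\frac{|\gamma'|}\tau\Big).\tag{12}$$
The right side has total integral $o(1)$, and $r\Phi/(\tau\sigma^2)=O(1/\tau)$. Thus $\|w\|^2\le\|v\|^2+o(1)$. All three bounds in (10) are strict, so they hold forever. This proves (1).

**Step 4: KKT conditions.** By (12),
$$\int^\infty\big(\tau^2\|w'\|^2+D\big)\frac{d\tau}\tau<\infty.$$
Suppose $w(\tau_j)\to w_*$ with $\tau_j\to\infty$. By Cauchy–Schwarz, $\int_{\tau_j}^{2\tau_j}\|w'\|\to0$. We can therefore choose times in these intervals along which $w\to w_*$, $\tau w'\to0$ and $D\to0$. Pass to a subsequence on which the bounded vector $Y$ converges to $Y^*$.

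By (2), $\tau w'+w/N=\sum(rf_k/\sigma^2)\nabla q_k(w)$. Using (4), $D\to0$ and $\gamma\to\mu$, we get
$$w_*=N\lambda\big(e^{c-\mu}-1\big)\sum_kY_k^*\,\nabla q_k(w_*).\tag{13}$$
The multipliers are nonnegative, and $q_k(w_*)\ge1$. If $Y_k^*>0$, then $q_k(\theta)=\tau+O(\log\tau)$ along the subsequence, so $q_k(w_*)=1$. These are the KKT conditions.

**Part 2.** Suppose $\mu>c$ and (1) holds. Take $t_*=M_0/\mu$, so that $\gamma=\mu$. By (1) and (2), $\theta'=O(\sigma)$. The equation $\delta'=\theta'-\delta/\mu$ then gives $\delta=O(\sigma)$. Hence $d_k=O(1)$ and $rF=O(\sigma^2)$, so bounds of the form (10) hold for large $\tau$.

Given these bounds, the derivations of (11)–(13) do not use $\mu<c$. Take the inner product of (13) with $w_*$. Euler's identity and $e^{c-\mu}<1$ give $\|w_*\|^2\le0$. This contradicts $q_k(w_*)\ge1$. ∎

### A.6 The Beta Kernel: Proof of Corollary 4.1

Regard $\kappa$ as a function of $z$, and let $H(z)=\int_0^z\kappa\,/\,\kappa(z)$. Then $M=(T+t_0)H(z)$, with $H(z)\sim z/\beta_1$ as $z\to0$. Consequently $M_0\to t_0/\beta_1$ as $T\to\infty$, and
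$$\dot M=1-H(z)\Big(\frac{\beta_1-1}z-\frac{\beta_2-1}{1-z}\Big)\longrightarrow\frac1{\beta_1}\qquad(z\to0).$$

Choose $z_0>0$ so that for $z\le z_0$, $\dot M$ is positive and bounded away from $c$, on the same side as $1/\beta_1$. Extend $M$ linearly beyond $z_0$ and apply Theorem 3.3 or Theorem 3.4. The constants in Theorem 3.3, in (7) and in Theorem 3.4(3) are uniform in $T$. At $z=z_0$ we have $t\asymp T$ and $e^s\asymp T^{\beta_1}$, so the claims hold at that time.

During the rest of the true schedule, $s$ increases by $\log\big(\int_0^1\kappa\big/\int_0^{z_0}\kappa\big)=O(1)$. By Lemma A.1, both $\psi$ and $\theta$ move by $O(1)$. This leaves the claims unchanged. ∎
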